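# Sparsity of Gamma Process Tensors by Averaging over Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamma processes give a nonparametric prior for tensors in which few of the possible entries are present. Tillinghast and Zhe (2021) proved that this prior is almost surely sparse: the entries take up a vanishing fraction of the tensor spanned by the active nodes. Guarantees of this kind are usually derived from two separate asymptotic analyses, one for the entries and one for the nodes. We give a proof that replaces both by a single inequality. After normalization, the two counts are averages over the same finite permutation group, so one test function controls them together. The proof needs no law of large numbers, variance estimate or Laplace exponent, and never computes the distribution of the number of nodes. It covers any number of modes $K\ge2$ and any number of components, and applies also to multidimensional labels and hierarchical Gamma processes.

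## 1. Introduction

A record of interactions among $K$ kinds of objects can be stored as a tensor with $K$ modes. Usually only a small fraction of the possible interactions take place, and a prior for such data should reproduce this feature. Tillinghast and Zhe (2021) construct such a prior by drawing the nodes of each mode from a Gamma process and the entries from a Poisson point process. Their main theoretical result (their Lemma 3.1 and Corollary 3.1.1) says that the fraction of present entries tends to zero almost surely as a size parameter $\alpha$ grows.

The established route to such results is due to Caron and Fox (2017), who treat graphs. It has two parts. A strong law shows that the number of entries is of order $\alpha^K$. A different argument shows that the number of active nodes grows faster than $\alpha$. This second argument identifies a conditionally Poisson count, expresses its mean through a Laplace exponent, proves that the count concentrates almost surely, and shows that the exponent diverges.

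We show that symmetry can do the work of both parts. Cut each axis into unit intervals and permute the first $n$ intervals of each axis at random. On average, the first unit cube then holds a fraction $n^{-K}$ of the entries, and the first interval of an axis holds a fraction $n^{-1}$ of its active nodes. So it suffices to understand one cube and one interval. The cube has finitely many entries in expectation. The interval has infinitely many nodes, and each eventually becomes active. One application of a maximal inequality turns these two facts into almost sure sparsity. We include the short proof of that inequality, so the only background needed is the basic properties of Poisson processes.

## 2. Background

**Poisson and Gamma Processes.** A Poisson point process $\mathrm{PPP}(\mu)$ gives independent counts to disjoint sets, and the count of a set $B$ is Poisson with mean $\mu(B)$. If $\mu(B)=\infty$, the count is almost surely infinite (Kingman, 1993). Points can repeat when $\mu$ has atoms.

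A Gamma process on $(0,\infty)$ with Lebesgue base measure is a random measure $W=\sum_j w_j\delta_{\theta_j}$, where the pairs $(w_j,\theta_j)$ form a Poisson process with intensity $w^{-1}e^{-w}\,\mathrm dw\,\mathrm d\theta$. We call the intervals $I_i=(i-1,i]$ *blocks*. Three facts can be read off from the intensity.

- **(G1)** The restrictions of $W$ to the blocks, shifted to $I_1$, are i.i.d.
- **(G2)** $\mathbb E\,W(I_1)=\int_0^\infty e^{-w}\,\mathrm dw=1$.
- **(G3)** Almost surely, $W$ has infinitely many atoms in $I_1$ and infinite total mass. Indeed, the regions $\{\theta\le1\}$ and $\{w\ge1\}$ both have infinite intensity.

**Block Permutations.** A permutation of $\{1,\dots,n\}$ acts on $(0,\infty)$ by translating the first $n$ blocks onto one another and fixing all other points. Let $G_n$ be the group of $K$-tuples $g=(g_1,\dots,g_K)$ of such permutations, acting on $(0,\infty)^K$ coordinate by coordinate. These groups are finite and $G_1\subset G_2\subset\cdots$.

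Write $gT$ for the image of a point configuration $T$ under $g$. For a nonnegative measurable function $f$ of the configuration, define its average

$$
(\mathsf A_nf)(T)=\frac1{|G_n|}\sum_{g\in G_n}f(gT).
$$

## 3. Model

### 3.1. Sparse Tensor Processes

Fix $K\ge2$ and $R\ge1$. Let $W_{k,r}$, for $1\le k\le K$ and $1\le r\le R$, be independent Gamma processes. Given these, sample

$$
T\sim\mathrm{PPP}(\mu),\qquad \mu=\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}. \tag{1}
$$

The tensor of size parameter $\alpha$ is the restriction of $T$ to $(0,\alpha]^K$. This is model (3) of Tillinghast and Zhe (2021), and $R=1$ gives their model (2). As in Caron and Fox (2017), restriction places all values of $\alpha$ on one probability space, which gives the almost sure limit its meaning.

The *entries* are the distinct points of $T$ in $(0,\alpha]^K$. The *active nodes* of mode $k$ are the distinct $k$-th coordinates of the entries. We write

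- $N^\alpha$ for the number of entries,
- $M_k^\alpha$ for the number of active nodes of mode $k$,
- $X_k^\alpha$ for the number of active nodes of mode $k$ that lie in $I_1$.

All three are functions of $T$ and are nondecreasing in $\alpha$. The fraction of present entries is

$$
\rho^\alpha=\frac{N^\alpha}{\prod_{k=1}^K M_k^\alpha},
$$

which we set to $0$ while the tensor is empty.

**Theorem 1** (Tillinghast and Zhe, 2021, Lemma 3.1 and Corollary 3.1.1). *In model (1), almost surely, $\rho^\alpha\to0$ as the real parameter $\alpha$ tends to infinity.*

The proof is in Sec. 4. The condition $K\ge2$ is necessary, since $N^\alpha=M_1^\alpha$ when $K=1$.

### 3.2. Other Labels and Priors

The same proof covers variants of the model. For labels in $(0,\infty)^d$, the blocks are the unit cubes of the integer grid, $I_1=(0,1]^d$, and each mode is restricted to $(0,\alpha]^d$.

**Corollary 2.** *Theorem 1 remains true for labels in $(0,\infty)^d$ and any random measures $W_{k,r}$ with the following properties. The vectors $(W_{k,1},\dots,W_{k,R})$ are independent across $k$, and each vector has i.i.d. shifted restrictions to the blocks. Each $W_{k,r}(I_1)$ has finite mean. Each $W_{k,1}$ almost surely has infinitely many atoms in $I_1$.*

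This includes the multidimensional labels of Model-I in Tillinghast and Zhe (2021). It also includes the hierarchical model of Tillinghast et al. (2022), where $W_{k,1},\dots,W_{k,R}$ are conditionally independent Gamma processes whose common base measure $H_k$ is itself a Gamma process. There the blocks are i.i.d., $\mathbb E\,W_{k,r}(I_1)=\mathbb E\,H_k(I_1)=1$, and every atom of $H_k$ is an atom of $W_{k,r}$.

## 4. Proof

We first record the three properties of the model that we use.

**Lemma 3.** *In model (1):*

*(i) $gT$ has the same law as $T$ for all $n$ and all $g\in G_n$;*

*(ii) $\mathbb E\,N^1\le R$;*

*(iii) for each $k$, $X_k^L\to\infty$ almost surely as $L\to\infty$.*

*Proof.* (i) By (G1) and independence, $g\mu$ has the law of $\mu$. Given $\mu$, the process $gT$ is $\mathrm{PPP}(g\mu)$.

(ii) By (G2) and independence, $\mathbb E\,N^1\le\mathbb E\,T(I_1^K)=\mathbb E\,\mu(I_1^K)=R$.

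(iii) Condition on the Gamma processes, and let $\theta\in I_1$ be an atom of $W_{k,1}$. By (G3) and $K\ge2$,

$$
\mu\{x:x_k=\theta\}\ \ge\ W_{k,1}(\{\theta\})\prod_{l\ne k}W_{l,1}\big((0,\infty)\big)=\infty .
$$

So this slice almost surely contains a point of $T$, and $\theta$ is active for all large $L$. This holds simultaneously for all such atoms $\theta$, which form a countably infinite set by (G3). ∎

By (i) and (ii), all our counts are almost surely finite. The next lemma is Doob's maximal inequality for the averages $\mathsf A_nf$, with its standard proof.

**Lemma 4.** *If $T$ satisfies (i), then for every measurable $f\ge0$ and every $t>0$,*

$$
\mathbb P\Big(\sup_n\mathsf A_nf>t\Big)\le\frac{\mathbb E f}{t}.
$$

*Proof.* Fix $m$. For $n\le m$, let $B_n$ be the event that $n$ is the largest index in $\{1,\dots,m\}$ with $\mathsf A_nf>t$. Take $g\in G_n$. For $j\ge n$ we have $g\in G_j$, so replacing $T$ by $gT$ does not change $\mathsf A_jf$. It therefore does not change $\mathbf 1_{B_n}$, and (i) gives $\mathbb E[f(gT)\mathbf 1_{B_n}]=\mathbb E[f(T)\mathbf 1_{B_n}]$. Averaging over $g$ yields

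$$
t\,\mathbb P(B_n)\le\mathbb E[(\mathsf A_nf)\mathbf 1_{B_n}]=\mathbb E[f\,\mathbf 1_{B_n}].
$$

Sum over the disjoint events $B_1,\dots,B_m$ and let $m\to\infty$. ∎

**Proof of Theorem 1.** An element of $G_n$ only relabels the nodes of the tensor in $(0,n]^K$. A uniformly chosen element moves a uniformly chosen one of the $n^K$ unit cubes to $I_1^K$. In each mode, it moves a uniformly chosen one of the $n$ blocks to $I_1$. Hence, for every configuration,

$$
\mathsf A_nN^1=\frac{N^n}{n^K},\qquad \mathsf A_nX_k^n=\frac{M_k^n}{n}. \tag{2}
$$

Fix positive integers $c$ and $L$, and take the test function

$$
f=\frac{N^1}{2c}+\mathbf 1\Big\{\min_kX_k^L<2c\Big\}.
$$

Every configuration satisfies $N^1\le2cf$. It also satisfies $X_k^n\ge X_k^L\ge2c(1-f)$ for $n\ge L$, because either $X_k^L\ge 2c$ or $f\ge1$. Apply $\mathsf A_n$ to these inequalities and use (2). On the event $\{\sup_n\mathsf A_nf\le1/2\}$ we obtain

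$$
N^n\le c\,n^K\quad\text{and}\quad M_k^n\ge c\,n\qquad\text{for all }n\ge L\text{ and all }k.
$$

On that event, for every real $\alpha\ge L$, monotonicity with $n=\lfloor\alpha\rfloor$ gives

$$
\rho^\alpha\le\frac{N^{n+1}}{\prod_kM_k^n}\le\frac{c\,(2n)^K}{(cn)^K}=\frac{2^K}{c^{K-1}}. \tag{3}
$$

By Lemma 4 with $t=1/2$, and by (ii),

$$
\mathbb P\Big(\limsup_{\alpha\to\infty}\rho^\alpha>\frac{2^K}{c^{K-1}}\Big)\le2\,\mathbb Ef\le\frac Rc+2\,\mathbb P\Big(\min_kX_k^L<2c\Big).
$$

Let $L\to\infty$, so that the last term vanishes by (iii). Then let $c\to\infty$. Since $K\ge2$, the events on the left increase to $\{\limsup_\alpha\rho^\alpha>0\}$, which therefore has probability zero. ∎

**Proof of Corollary 2.** The block masses of $W_{k,1}$ are i.i.d. and positive. So infinitely many of them exceed some fixed $\varepsilon>0$, and the total mass is infinite. Let $G_n$ permute, in each mode, the $n^d$ blocks of $(0,n]^d$. Lemmas 3 and 4 hold with the same proofs, with the finite constant $\sum_r\prod_k\mathbb E\,W_{k,r}(I_1)$ in place of the bound $R$. The denominators in (2) become $n^{dK}$ and $n^d$, so the bound in (3) becomes $2^{dK}/c^{K-1}$. The two limits are taken as before. ∎

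## 5. Related Work

Theorem 1 is due to Tillinghast and Zhe (2021). Tillinghast et al. (2022) proved the hierarchical case by what they describe as a similar argument. We have not consulted the appendices containing these two proofs. As we recall them, they follow the two-part scheme of Caron and Fox (2017) described in Sec. 1, which also appears in Naik et al. (2022). Wang et al. (2022) prove upper and lower bounds on $\rho^\alpha$ that hold with high probability, using Poisson tail estimates and Bernstein's inequality. Their upper bound has order $(\log\alpha)^{-K}$. Such rates go beyond Theorem 1, and we do not reprove them.

For graphs, general theories were developed by Veitch and Roy (2015) and Borgs et al. (2018). Caron and Rousseau (2017) obtain exact asymptotics for the edge and node counts from moment calculations, with regular variation assumptions for the nodes.

Several of our ingredients come from this literature. Comparing the two counts with powers of $\alpha$, and using exchangeability of intervals to control the edges, are ideas of Caron and Fox (2017). Closest to our method are the reverse martingale arguments for the edge count by Borgs et al. (2018) and Janson (2017), the latter as reported by Caron and Rousseau (2017). The first identity in (2) is a discrete tensor form of that idea. It is classical that averages over permutations form a reverse martingale (see Kingman, 1978), and Lemma 4 is the corresponding inequality of Doob (1953).

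What we add, and have not seen elsewhere, is that the same averaging controls the active nodes. Whether a node is active depends on the whole growing tensor, so $M_k^n/n$ is the average of a function that changes with $n$. Freezing that function at a level $L$ loses nothing in the limit, by monotonicity and (iii). The node count then fits into the same test function as the entry count. This removes the conditional Poisson law, the Laplace exponent and the concentration step. Since only one-sided bounds remain, the strong law for the entries is not needed either.

## 6. Conclusion

We have derived the almost sure sparsity of Gamma process tensors from three properties. The law is invariant under block permutations, a unit cube has finitely many entries in expectation, and a unit interval acquires infinitely many active nodes. One maximal inequality, applied to one function, combines them. The Gamma process enters only in checking these properties, so the proof applies to any prior that has them.
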